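# Inadmissibility of robust M-estimators and of their k-step versions under absolute error loss and unimodal errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a robust estimator can be admissible, at a fixed sample size, for at least one error distribution. The loss is absolute error, and the error density is positive, continuous and strictly unimodal. For $n\ge 8$, an M-estimator of location with a convex even criterion is shown to be inadmissible except in two cases: the mean under normal errors, and the criterion $\cosh\gamma x$ under a density proportional to $\exp(-\kappa\cosh\gamma x)$. More generally, let an equivariant estimator be given, near one suitable sample, by $d$ smooth nondegenerate estimating equations, with $n\ge4d+3$. It can be admissible only if the log-density is an exponential polynomial and a single outlier can carry the estimator away. For scores smooth near zero and densities with mode zero, this rules out truncated $k$-step estimators started from the median or a robust M-estimator ($n\ge4k+7$). It also rules out robust M-estimators of the mean response at a design point replicated seven times. For the losses $|t|^q$, $q\ge1$, and $n\ge6$, the maximum likelihood estimator for a smooth symmetric density with $(\ln f)''<0$ is inadmissible, with the same two exceptions.

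**Résumé :** Sous la perte absolue, pour une densité positive, continue et strictement unimodale et pour $n\ge8$, tout M-estimateur de position à critère convexe et pair est inadmissible, à deux exceptions près. Sous des conditions de régularité et de taille d'échantillon, on traite aussi les estimateurs définis par un nombre fini d'équations, dont les versions à $k$ pas.

**Keywords:** admissibility, equivariant estimator, M-estimator, one-step version, tail-behavior

**Mots-clés :** admissibilité, estimateur équivariant, M-estimateur, comportement des queues

**AMS 2000 subject classifications:** 62C15, 62F35, 62E10

## 1. Introduction

Let the observations follow the model

$$Y_i=\mathbf x_i^\top\beta+U_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the design matrix $\mathbf X$ has full rank $p$ and the errors are independent with density $f$. We take $f$ from the class $\mathcal U$ of positive continuous densities that increase strictly up to a mode $m$ and decrease strictly after it. Write $\lambda=-\ln f$.

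Suppose that $\mathbf x_1=\dots=\mathbf x_N\ne\mathbf 0$, $N\ge2$, and that $\theta=\mathbf x_1^\top\beta$ is to be estimated. The main case is the location model, where $p=1$, $\mathbf x_i=1$ and $N=n$. An estimator $T$ is equivariant if $T(\mathbf y+\mathbf X\mathbf b)=T(\mathbf y)+\mathbf x_1^\top\mathbf b$. Except in Section 4, the loss is $|T-\theta|$. Admissibility *at $f$* refers to the model with $f$ fixed and $\beta\in\mathbb R^p$.

Jurečková [6] singles out admissibility and tail-behavior as finite-sample properties that cannot be read off from asymptotic normality. She proves that a truncated $k$-step estimator inherits the tail-behavior of its starting point. Much less is known about admissibility. A typical M-estimator is asymptotically efficient at some density. Is there any density at which it is admissible for a given $n$?

For the sample mean the answer is classical. Its admissibility characterizes the normal law under quadratic loss (Kagan, Linnik and Rao [11]), and also under absolute error loss among smooth unimodal densities (Kagan and Zinger [12]; see [11, Chapter 7]). A related characterization by linearity of the posterior median is given in [1]. For robust estimators, the closest results are those of Jurečková and Klebanov [8, 9], surveyed in [7]. They prove the inadmissibility of estimators that trim off the extreme observations, including M-estimators whose score is constant outside an interval. That argument does not reach estimators that respond to every observation.

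We answer the question without a trimming assumption. Section 2 gives the complete classification for location M-estimators with a convex even criterion, for $n\ge8$ and $f\in\mathcal U$. Section 3 treats estimators defined by finitely many regular equations, and shows that for them admissibility and good tail-behavior exclude each other. The truncation that preserves the tail-behavior of a robust initial estimator thus makes its $k$-step version inadmissible. Section 4 treats other losses, including the quadratic one, but only at the density for which the estimator maximizes the likelihood.

The main tool is an identity for the posterior median. When one residual lies at the mode of $f$, the derivative with respect to that observation is a positive definite kernel in the other observations. An estimator that cannot distinguish two blocks of data therefore forces their likelihoods to be proportional.

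## 2. Admissibility of equivariant estimators

Integrate the likelihood over the hyperplane $\mathbf x_1^\top\mathbf b=s$ and write the result as

$$\pi_{\mathbf y}(s)=h(s)\prod_{i=1}^Nf(y_i-s)=f(y_1-s)\,\tilde\pi_{\mathbf y}(s). \tag{2.1}$$

In the location model $h=1$. In general, $h$ is a positive, bounded, continuous function of $(s,y_{N+1},\dots,y_n)$. To see this, complete $\mathbf x_1$ to a basis by $p-1$ other rows and use their residuals as variables of integration. The normalized $\pi_{\mathbf y}$ thus has a unique median $T^*(\mathbf y)$, which is continuous and equivariant. The first lemma is classical.

**Lemma 2.1.** *If an equivariant $T$ is admissible at $f\in\mathcal U$, then $T=T^*$ almost everywhere.*

*Proof.* Given the least squares residuals $\mathbf Z=\mathbf z$, the conditional risk of $T$ is $\int|T(\mathbf z)-s|\pi_{\mathbf z}(s)\,ds/\int\pi_{\mathbf z}$. When finite, this is minimized only by $T^*(\mathbf z)$. So if $T$ has finite risk and differs from $T^*$ on a set of positive measure, $T^*$ dominates it. If the risk of $T$ is infinite, a constant dominates it. □

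Write $\partial_i$ for $\partial/\partial y_i$. Let $\mu(dt)=|df(m+t)|/(2f(m))$, which is a probability measure with support $\mathbb R$.

**Lemma 2.2.** *$T^*$ is continuously differentiable in $(y_1,\dots,y_N)$. If $T^*(\mathbf y)=\tau$ and $y_1-\tau=m$, then*

$$\partial_1T^*(\mathbf y)=\int\frac{\tilde\pi_{\mathbf y}(\tau-t)}{\tilde\pi_{\mathbf y}(\tau)}\,\mu(dt)>0. \tag{2.2}$$

*Proof.* $T^*$ is the root in $\tau$ of $H(\mathbf y,\tau)=\int\operatorname{sgn}(\tau-s)\pi_{\mathbf y}(s)\,ds$, and $\partial H/\partial\tau=2\pi_{\mathbf y}(\tau)>0$. Since $f$ has bounded variation, Fubini's theorem shows that $H$ is absolutely continuous in $y_1$, with derivative

$$\partial_1H=\int\operatorname{sgn}(\tau-y_1+v)\,\tilde\pi_{\mathbf y}(y_1-v)\,df(v).$$

This is continuous in $(\mathbf y,\tau)$, because $df$ has no atoms. The same holds for $\partial_2H,\dots,\partial_NH$, so the implicit function theorem applies.

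If $y_1-\tau=m$, put $v=m+t$. Unimodality gives $\operatorname{sgn}(t)\,df(m+t)=-|df(m+t)|$, and (2.2) follows. □

**Lemma 2.3.** *Let $\mathbf u,\mathbf v\in\mathbb R^r$, where $2r+1\le N$. Suppose that $T^*=y_1-m$ at each of the samples*

$$(y_1,\mathbf u,\mathbf u,\mathbf z),\qquad(y_1,\mathbf u,\mathbf v,\mathbf z),\qquad(y_1,\mathbf v,\mathbf v,\mathbf z), \tag{2.3}$$

*and that $\partial_1T^*$ has the same value at all three. Then $\sum_{j=1}^r\{\lambda(u_j+t)-\lambda(v_j+t)\}$ does not depend on $t$.*

*Proof.* Put $\tau=y_1-m$ and $g_{\mathbf u}(t)=\prod_jf(u_j-\tau+t)/f(u_j-\tau)$. By (2.2), the three derivatives are

$$\int g_{\mathbf u}^2\,d\nu,\qquad\int g_{\mathbf u}g_{\mathbf v}\,d\nu,\qquad\int g_{\mathbf v}^2\,d\nu,$$

where $\nu$ is $\mu$ multiplied by a positive function determined by $\tau$ and $\mathbf z$. Hence $\int(g_{\mathbf u}-g_{\mathbf v})^2d\nu=0$. Both functions are continuous and $\nu$ has full support, so $g_{\mathbf u}=g_{\mathbf v}$. □

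We first apply this to M-estimators of location. The criterion need not be differentiable or strictly convex, and the density need not be symmetric.

**Theorem 2.1.** *In the location model, let $f\in\mathcal U$ and $n\ge8$; if $m=0$, then $n\ge7$ suffices. Let $\rho:\mathbb R\to\mathbb R$ be convex, even and nonconstant, and let $T$ be an equivariant estimator minimizing $\sum_i\rho(Y_i-t)$. Then $T$ is inadmissible at $f$, except in the following two cases:*

*(a) $\rho(x)=cx^2+c'$ and $f$ is a centered normal density;*

*(b) $\rho(x)=c\cosh\gamma x+c'$ and $f(x)\propto\exp(-\kappa\cosh\gamma x)$, with $\gamma,\kappa>0$.*

*In these two cases $T$ is the minimum risk equivariant estimator.*

*Proof.* Suppose that $T$ is admissible. By Lemma 2.1 and continuity, $T^*(\mathbf y)$ is a minimizer for every $\mathbf y$. In terms of subdifferentials,

$$0\in\sum_{i=1}^n\partial\rho\big(y_i-T^*(\mathbf y)\big). \tag{2.4}$$

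Let $\psi$ be the right derivative of $\rho$.

Any three numbers can be completed to a sample $(y_1,y_2,y_3,z,\dots,z)$ at which $T^*=0$. Indeed, $n-3>3$ and $\psi(\infty)=-\psi(-\infty)\in(0,\infty]$. So all minimizers are positive for large $z$ and negative for large $-z$, and the intermediate value theorem applies.

*Step 1: $\psi$ is continuously differentiable.* Complete $(m,m,m)$ in this way. At the resulting sample, $\partial_iT^*>0$ for $i=1,2,3$ by (2.2). The equation $T^*(y_1,x,s,z',\dots,z')=0$ therefore has a bounded $C^1$ solution $y_1=\varphi(x,s,z')$ with $\partial\varphi/\partial s<0$. It is defined for $x,s$ in an open interval $I\ni m$ and $z'$ near $z$.

Fix such a $z'$ at which $\rho$ is differentiable, and drop it from the notation. If $\rho$ is differentiable at $x\in I$, then (2.4) gives

$$\psi(\varphi(x,s))+\psi(x)+\psi(s)+(n-3)\psi(z')=0$$

for all but countably many $s\in I$. Replace $s$ by a random variable $S$ with a smooth density compactly supported in $I$, and take expectations. With $v_0$ below the range of $\varphi$, we get

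$$\psi(x)=\text{const}-\int_{(v_0,\infty)}P\{\varphi(x,S)\ge v\}\,d\psi(v).$$

The integrand vanishes for large $v$. It is $C^1$ in $(x,v)$, because $\varphi(x,\cdot)$ has an inverse that is jointly $C^1$. So the monotone function $\psi$ agrees with a $C^1$ function outside a countable subset of $I$, and hence on all of $I$.

Now take any $\xi$ and complete $(m,m,\xi)$. Solve $T^*(y_1,m,x,z',\dots,z')=0$ locally for $y_1=\varphi_1(x)\in I$, again with $z'$ a point of differentiability. By (2.4),

$$-\psi(\varphi_1(x))-\psi(m)-(n-3)\psi(z')\in\partial\rho(x)$$

for $x$ near $\xi$. The left side is $C^1$, so $\psi$ is $C^1$ near $\xi$.

*Step 2: the derivative of $T^*$.* Differentiating (2.4) at a sample with $T^*=0$ gives

$$\psi'(y_1)=\partial_1T^*(\mathbf y)\sum_{i=1}^n\psi'(y_i). \tag{2.5}$$

Apply this to a completion of $(m,m,\xi)$ with $\psi'(\xi)>0$. By (2.2), we obtain $\psi'(m)>0$. Consequently, whenever $y_1=m$ and $\sum_i\psi(y_i)=0$, the minimizer is unique, $T^*(\mathbf y)=0$, and $\partial_1T^*(\mathbf y)=\psi'(m)/\sum_i\psi'(y_i)$.

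*Step 3: a functional equation.* Let $\mathbf u\in\mathbb R^3$ satisfy $\sum_j\psi(u_j)=0$. Take $\mathbf v=-\mathbf u$, $y_1=m$ and $\mathbf z=(-m,0,\dots,0)$, omitting $\mathbf z$ if $n=7$ and $m=0$. Since $\psi$ is odd and $\psi'$ is even, Step 2 shows that Lemma 2.3 applies. Thus the odd continuous function

$$D_t(x)=\lambda(t+x)-\lambda(t-x)-\lambda(x)+\lambda(-x)$$

satisfies $\sum_jD_t(u_j)=0$ whenever $\sum_j\psi(u_j)=0$.

The choice $\mathbf u=(x,-x',0)$ shows that $D_t(x)$ is a function of $\psi(x)$. This function is locally bounded and satisfies Cauchy's equation on the symmetric interval $\psi(\mathbb R)$, so it is linear. Hence

$$\lambda(t+x)-\lambda(t-x)=a(t)\psi(x)+\lambda(x)-\lambda(-x) \tag{2.6}$$

for a continuous function $a$.

*Step 4: its solutions.* Convolve (2.6) in $t$ with a smooth compactly supported density, obtaining $\Lambda$ and $A$ from $\lambda$ and $a$. Differentiation in $t$ gives

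$$\Lambda'(t+x)-\Lambda'(t-x)=A'(t)\psi(x).$$

Since $\Lambda\to\infty$ at both ends of the line, $\Lambda$ is not affine, and so $A'\not\equiv0$. Hence $\psi$ is smooth. The left side solves the wave equation, so $A'''\psi=A'\psi''$. Therefore $\psi''=c_0\psi$ and $A'''=c_0A'$ for a constant $c_0$.

As $\psi$ is odd, monotone and nonzero, $c_0=\gamma^2\ge0$. Thus $\psi$ is a multiple of $x$ if $\gamma=0$, and of $\sinh\gamma x$ if $\gamma>0$. Differentiating at $x=0$ gives $2\Lambda''=\psi'(0)A'$, so $\Lambda''''=\gamma^2\Lambda''$. This holds for every smoothing density, and hence $\lambda$ solves the same equation.

If $\gamma=0$, then $\lambda$ is a polynomial of degree at most three, so $f$ is normal. Then $T^*=\bar Y-m$ and $T=\bar Y$, which forces $m=0$.

If $\gamma>0$, then $\lambda(x)=\alpha e^{\gamma x}+\alpha'e^{-\gamma x}+\delta x+\text{const}$, with $\alpha,\alpha'\ge0$ not both zero. We have $T^*(x,-x,0,\dots,0)=0$. With $C=n-2+2\cosh\gamma x$, this says that

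$$\int_0^\infty e^{-C(\alpha+\alpha')\cosh\gamma t}\,\sinh\{C(\alpha-\alpha')\sinh\gamma t+n\delta t\}\,dt=0$$

for all $C\ge n$. If $\alpha\neq\alpha'$, the integrand has one strict sign for large $C$. Thus $\alpha=\alpha'$, and then $\delta=0$.

Conversely, in cases (a) and (b) the function $\pi_{\mathbf y}$ is symmetric about $T(\mathbf y)$. In case (b) this follows from

$$\sum_i\cosh\gamma(y_i-s)=\cosh\gamma(s-T)\sum_i\cosh\gamma(y_i-T).$$

So $T=T^*$. □

**Remark 2.1.** *Both exceptional scores are unbounded. Hence, for $n\geq8$, no M-estimator of location with a nonzero, bounded, monotone, odd score is admissible at any $f\in\mathcal U$. The estimator in (b) is $\frac1{2\gamma}\ln\big(\sum e^{\gamma Y_i}/\sum e^{-\gamma Y_i}\big)$. Families with symmetric posterior densities were described by Rukhin [14]. Here that symmetry is a consequence of the admissibility of one estimator under one loss.*

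**Remark 2.2.** *The evenness of $\rho$ is needed. For $f(x)\propto\exp(\kappa x-e^x)$ we have $T^*=\ln\sum e^{Y_i}-\text{const}$, which is an M-estimator with a score of the form $e^x-c$.*

## 3. Estimators defined by finitely many equations

Redescending, studentized and iterated estimators are not covered by Theorem 2.1. They still depend on the data locally through finitely many sums. We need this only near one sample.

Let $d\ge1$, $r=2d+1$ and $N\ge4d+3$. Let $\mathbf y^\circ=(y_1^\circ,\mathbf u^\circ,\mathbf u^\circ,\mathbf z)$, where $\mathbf u^\circ\in\mathbb R^r$. We say that $T$ is *of order $d$ at $\mathbf y^\circ$* if the following conditions hold.

(i) $T$ is continuous in a neighborhood of $\mathbf y^\circ$ in $\mathbb R^n$.

(ii) With $\mathbf z$ held fixed, $T(y_1,\mathbf u,\mathbf v,\mathbf z)$ is locally the first coordinate of a continuous solution $\zeta=\zeta(y_1,\mathbf u,\mathbf v)\in\mathbb R^d$ of

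$$\Psi_0(y_1,\zeta)+\sum_{j=1}^r\{\Psi_j(u_j,\zeta)+\Psi_j(v_j,\zeta)\}=\mathbf 0. \tag{3.1}$$

The functions $\Psi_j$ take values in $\mathbb R^d$ and are $C^1$ near the points concerned. The Jacobian of (3.1) in $\zeta$ is nonsingular at $\mathbf y^\circ$.

(iii) $\partial_1T(\mathbf y^\circ)\ne1$.

The other coordinates of $\zeta$ may be nuisance parameters, scale statistics or earlier iterates.

Following [5] and [3], we measure the tail-behavior of $T$ under an error distribution function $G$ by

$$B_G(a,T)=\frac{-\ln P_{\mathbf 0}(|T|>a)}{-\ln(1-G(a))}. \tag{3.2}$$

Call $G$ *heavy-tailed* if it has a positive symmetric density and $1-G$ varies regularly with a negative index. For such $G$, the sample mean has the limiting value $1$ as $a\to\infty$, while the median attains at least $n/2$. The distribution $G$ below is unrelated to $f$.

**Theorem 3.1.** *Let $f\in\mathcal U$, and let an equivariant $T$ be of order $d$ at a sample with $y_1^\circ-T(\mathbf y^\circ)=m$. If $T$ is admissible at $f$, then the following hold.*

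*(a) $\lambda''$ solves a nontrivial homogeneous linear differential equation with constant coefficients, of order at most $2d$. In particular, $\ln f$ is an exponential polynomial, that is, a finite linear combination of functions $x^je^{\omega x}$ with $\omega\in\mathbb C$.*

*(b) There are $\varepsilon>0$ and numbers $a_l$ with $|a_l|\to\infty$ such that $|T|>\varepsilon|a_l|$ almost everywhere on*

$$\{\mathbf y:\ 1\le y_1/a_l\le1+\varepsilon,\ \ |y_i|\le1\text{ for }i\ge2\}.$$

*(c) $\liminf_{a\to\infty}B_G(a,T)\le1$ for every heavy-tailed $G$.*

*Proof.* (a) By (i) and Lemma 2.1, $T=T^*$ near $\mathbf y^\circ$. By the implicit function theorem, $\zeta$ is $C^1$ and is the only solution of (3.1) near its value at $\mathbf y^\circ$. By (iii), the equation $y_1-T=m$ has a locally unique continuous solution $y_1=y_1(\mathbf u,\mathbf v)$.

Let $\zeta_{\mathbf{uv}}$ and $\eta_{\mathbf{uv}}$ be the values of $\zeta$ and $\partial_1\zeta$ at $(y_1(\mathbf u,\mathbf v),\mathbf u,\mathbf v)$. They are continuous. By uniqueness, they are unchanged when $\mathbf u$ and $\mathbf v$ are interchanged. Define

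$$A(\mathbf u;\zeta,\eta)=\Big(\sum_j\Psi_j(u_j,\zeta),\ \sum_j\partial_\zeta\Psi_j(u_j,\zeta)\,\eta\Big)\in\mathbb R^{2d}.$$

Fix $\mathbf c$ in a small open box $I_1\times\dots\times I_r$ around $\mathbf u^\circ$, and a small $\delta>0$. For $\mathbf s$ on the unit sphere $S^{2d}\subset\mathbb R^r$, put $\mathbf u=\mathbf c+\delta\mathbf s$ and $\mathbf v=\mathbf c-\delta\mathbf s$. The map

$$\mathbf s\mapsto A(\mathbf u;\zeta_{\mathbf{uv}},\eta_{\mathbf{uv}})-A(\mathbf v;\zeta_{\mathbf{uv}},\eta_{\mathbf{uv}})$$

is continuous and odd from $S^{2d}$ to $\mathbb R^{2d}$. By the Borsuk–Ulam theorem it has a zero.

Take this $\mathbf s$, and let $y_1=y_1(\mathbf u,\mathbf v)$. Equality of the first $d$ components of $A$ shows that $\zeta_{\mathbf{uv}}$ solves (3.1) at all three samples (2.3). So $T^*=y_1-m$ at all three. The derivative $\partial_1\zeta$ is the unique solution $\eta$ of

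$$\partial_1\Psi_0+\Big[\partial_\zeta\Psi_0+\sum_j\partial_\zeta\Psi_j(u_j,\zeta)+\sum_j\partial_\zeta\Psi_j(v_j,\zeta)\Big]\eta=\mathbf 0.$$

Equality of the last $d$ components shows that this derivative also agrees at the three samples. By Lemma 2.3,

$$\sum_{j=1}^r\{\lambda(c_j+\delta s_j+t)-\lambda(c_j-\delta s_j+t)\}$$

is constant in $t$.

Differentiate in $t$ in the sense of distributions and divide by $2\delta$. Let $\delta\to0$ along a sequence for which $\mathbf s$ converges to a unit vector $\mathbf s^\circ$. We obtain $\sum_js_j^\circ\lambda''(c_j+\cdot)=0$. Thus the $r$ translates $\lambda''(c_j+\cdot)$ are linearly dependent for every $\mathbf c$ in the box.

Let $e\le2d$ be the largest number such that the first $e$ translates are independent for some $\mathbf c$, and let $V$ be their span. Then $\lambda''(x+\cdot)\in V$ for all $x\in I_{e+1}$. Since $V$ is closed, the derivatives in $x$ also lie in $V$. Those of orders $0,\dots,e$ are therefore dependent, which is the required differential equation. Its distributional solutions are exponential polynomials.

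(b) First, $\lambda$ cannot be $O(|x|^{3/2})$ as $|x|\to\infty$. An exponential polynomial with this growth has the form $xP_1(x)+P_0(x)$, where $P_0$ and $P_1$ are trigonometric polynomials with real frequencies. If $P_1=0$, it is bounded. If $P_1\ne0$, almost periodicity makes it unbounded below. Both contradict $\lambda(\pm\infty)=\infty$.

Put $M(x)=\max\{\lambda(x),\lambda(-x)\}-\lambda(m)$ for $x\geq0$. By unimodality, $M$ is nonnegative and nondecreasing. Uniformly over $|y_2|,\dots,|y_n|\le1$,

$$\int\tilde\pi_{\mathbf y}\le C,\qquad\tilde\pi_{\mathbf y}(s)\ge C^{-1}e^{-nM(K|s|)}\quad(|s|\ge1), \tag{3.3}$$

where $K$ depends only on $\mathbf X$ and $C$ denotes a generic constant. For the lower bound, integrate only over the unit ball centered at $s\mathbf x_1/\|\mathbf x_1\|^2$ in the hyperplane $\mathbf x_1^\top\mathbf b=s$. Choose $\varepsilon\in(0,1/5)$ so small that

$$(1-3\varepsilon)^{3/2}+n(5K\varepsilon)^{3/2}<(1-\varepsilon)^{3/2}. \tag{3.4}$$

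Suppose that (b) fails for this $\varepsilon$. Then, for every large $a$, some sample with $a\le y_1\le(1+\varepsilon)a$ and $|y_i|\le1$ for $i\geq2$ has $T^*\le\varepsilon a$. As $T^*$ is a median, (3.3) gives

$$Cf((1-\varepsilon)a)\ge\int_{-\infty}^{\varepsilon a}\pi_{\mathbf y}\ge\int_{4\varepsilon a}^{4\varepsilon a+1}\pi_{\mathbf y}\ge C^{-1}e^{-M((1-3\varepsilon)a)-nM(5K\varepsilon a)}.$$

Negative $y_1$ gives the same bound for $f(-(1-\varepsilon)a)$. So, for all $x$ beyond some $x_0$,

$$M(x)\le M(\alpha_1x)+nM(\alpha_2x)+C,\qquad\alpha_1=\frac{1-3\varepsilon}{1-\varepsilon},\quad\alpha_2=\frac{5K\varepsilon}{1-\varepsilon}.$$

By (3.4), $\alpha_1^{3/2}+n\alpha_2^{3/2}<1$. For $L$ large, the bound $M(x)\le Lx^{3/2}$ therefore extends by induction from $[x_0\min(\alpha_1,\alpha_2),x_0]$ to all larger $x$. This is the growth that we excluded.

(c) Under $G$, regular variation shows that the set in (b) has probability at least $c(1-G(\varepsilon|a_l|))$ for large $l$, with $c>0$. Take $a=\varepsilon|a_l|$ in (3.2). □

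**Remark 3.1.** *Densities whose logarithm is an exponential polynomial form Dynkin's class [2] of location families with sufficient statistics of fixed dimension. Part (a) reaches this class from the admissibility of one estimator, with no sufficiency assumed. Conversely, for such a density the location estimator $T^*$ is a function of a fixed number of sums. The Student, logistic, Laplace and contaminated normal densities all lie outside the class.*

For regression M-estimators we use the subadditivity condition of [13] and [6]. Assume that $\rho$ is even, nondecreasing on $[0,\infty)$ and $C^2$ near zero, and that for some constant $L$

$$\rho(0)=0<\rho''(0),\qquad\rho(a+b)\le\rho(a)+\rho(b)+L\quad(a,b\ge0). \tag{3.5}$$

The Huber, logistic, Cauchy and biweight criteria all qualify.

**Corollary 3.1.** *Let $\rho$ satisfy these conditions, and let $\widehat\beta$ be a regression equivariant minimizer of $\sum_i\rho(Y_i-\mathbf x_i^\top\mathbf b)$. If $N\ge7$, then $T=\mathbf x_1^\top\widehat\beta$ is inadmissible at every $f\in\mathcal U$ with mode zero, whatever the other rows of the design.*

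*Proof.* For $\mathbf y$ near $\mathbf 0$, comparison with $\mathbf b=\mathbf 0$ shows that every minimizer is near $\mathbf 0$. There the criterion is $C^2$ with a positive definite Hessian, so $T$ is $C^1$.

Fix $y_8=\dots=y_n=0$, and minimize first over small $\mathbf b$ with $\mathbf x_1^\top\mathbf b=t$. The fixed observations contribute a convex $C^2$ function $Q(t)$, and $T$ solves

$$\sum_{i=1}^7\rho'(y_i-t)-Q'(t)=0.$$

This has the form (3.1), and $\partial_1T(\mathbf 0)\le1/7$. So $T$ is of order one at $\mathbf 0$.

Now let $|y_i|\le\delta\le1$ for $i\ge2$, and put $R=\rho((|T|-\delta)_+)$. Comparison with $\mathbf b=\mathbf 0$ gives

$$6R\le\rho(y_1)-\rho(y_1-T)+n\rho(\delta).$$

If $\rho$ is unbounded, (3.5) yields $5R\le(n+1)\rho(\delta)+2L$. If $\rho$ is bounded, a small $\delta$ yields $R\le\frac13\sup\rho$. In both cases $T$ is bounded uniformly in $y_1$, which contradicts Theorem 3.1(b) if $T$ is admissible. □

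### 3.1. Inadmissibility of one-step and k-step versions of location estimators

Let $\psi$ be odd and $\chi\ge0$. Assume that both are $C^1$ near zero and that $\chi(0)>0$. For $0<c\le\infty$, define

$$T^{(l+1)}=T^{(l)}+W_l,\qquad W_l=\frac{\sum_i\psi(Y_i-T^{(l)})}{\sum_i\chi(Y_i-T^{(l)})}, \tag{3.6}$$

where $W_l$ is replaced by zero if its denominator vanishes or $|W_l|>c$. Newton's method has $\chi=\psi'$, scoring has a constant $\chi$, and reweighting has $\chi(x)=\psi(x)/x$. The version in [10] and [6] has a finite $c$ and takes for $\chi$ a difference quotient of $\psi$.

**Corollary 3.2.** *In the location model, let $T^{(0)}$ be the sample median or an M-estimator as in Corollary 3.1. Let $k\ge1$ and $n\ge4k+7$, and let $f\in\mathcal U$ have mode zero.*

*(i) If $c<\infty$, then $T^{(k)}$ is inadmissible at $f$.*

*(ii) If $c=\infty$, then $T^{(k)}$ is inadmissible at $f$ unless $\ln f$ is an exponential polynomial and $\liminf_{a\to\infty}B_G(a,T^{(k)})\le1$ for every heavy-tailed $G$.*

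*Proof.* Suppose that $T^{(k)}$ is admissible. Each untruncated step is given by the equation

$$\sum_i\big\{\psi(y_i-T^{(l)})-(T^{(l+1)}-T^{(l)})\chi(y_i-T^{(l)})\big\}=0. \tag{3.7}$$

For an M-estimator as the start, take $\mathbf y^\circ=\mathbf 0$ and add the equation $\sum_i\rho'(y_i-T^{(0)})=0$. This gives $d=k+1$ equations, and $n\ge4d+3$.

For the median as the start, place $2k+2$ observations at each of $\pm\eta$, with $\eta>0$ small. Place the remaining observations, of which there are at least three, at zero. Let $y_1$ be one of the zeros, and let $\mathbf u,\mathbf v$ range over $2k+1$ of the tied pairs at $\pm\eta$. The median stays at zero under small changes of these variables. So the $d=k$ equations (3.7) suffice.

In both cases all iterates vanish at $\mathbf y^\circ$, and truncation is inactive nearby. The Jacobian is triangular with nonzero diagonal. Conditions (i) and (ii) of the definition follow, and so $T^{(k)}=T^*$ near $\mathbf y^\circ$. Symmetry and equivariance give $\partial_1T^*(\mathbf 0)=1/n$. Since $T^*$ is $C^1$, condition (iii) holds as well when $\eta$ is small.

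Theorem 3.1 now proves part (ii). If $c<\infty$, then $|T^{(k)}-T^{(0)}|\le kc$. So $T^{(k)}$ is bounded in $y_1$ when the other observations are near zero, contrary to Theorem 3.1(b). □

**Remark 3.2.** *The result for the median start also holds after studentization by the median absolute deviation $S_n$. Here the residuals in $W_l$ are divided by $S_n$, and the step is $S_nW_l$, or zero if $S_n=0$. Assume that $n\ge8k+17$ and that $\psi,\chi$ are also $C^1$ near $\pm1$. In the sample above, keep three or four zeros and move the other zeros in equal numbers to $\pm1$. Then $S_n=1$ under small changes of the free variables. Multiplying the sample by a small constant gives condition (iii), and the rest of the proof is unchanged.*

## 4. Other loss functions

Lemma 2.3 is special to absolute error. For other power losses we obtain the same two exceptions at the estimator's own density, by a maximum principle.

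**Theorem 4.1.** *In the location model, let $n\ge6$, and let $\lambda=-\ln f$ be even and $C^4$, with $\lambda''>0$. For each $q\ge1$, the maximum likelihood estimator is inadmissible at $f$ under the loss $|T-\theta|^q$, unless $f$ is normal or proportional to $\exp(-\kappa\cosh\gamma x)$.*

*Proof.* Write $\psi=\lambda'$ and $w=\lambda''$. All moments of $f$ are finite. If the estimator is admissible, the conditioning argument of Lemma 2.1 and continuity give

$$\int|t|^{q-1}\operatorname{sgn}(t)\prod_if(y_i+t)\,dt=0\quad\text{whenever}\quad\sum_i\psi(y_i)=0.$$

The integral is $C^1$ in $\mathbf y$, as in Lemma 2.2. On this hypersurface its gradient must be proportional to $(w(y_1),\dots,w(y_n))$.

For $t\ge0$, put

$$\Delta_x(t)=\lambda(x+t)+\lambda(x-t)-2\lambda(x),\qquad E_x=e^{-\Delta_x},\qquad R_x(t)=\frac{\psi(x+t)-\psi(x-t)}{w(x)}.$$

At the sample $(x,-x,x',-x',z,-z,0,\dots,0)$, the first and third components of the gradient give

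$$\int_0^\infty t^{q-1}(R_x-R_{x'})\,E_xE_{x'}E_zE_0^{(n-6)/2}\,dt=0 \tag{4.1}$$

for all $x,x',z$. The integral converges absolutely even without the factor $E_z$, since $R_xE_x=-E_x'/w(x)$ and each $E_x$ decreases at least exponentially.

*Case 1: $\psi(z+1)-\psi(z)$ is unbounded.* We have

$$R_x(t)=2t+\frac{w''(x)}{3w(x)}t^3+o(t^3).$$

If $w''/w$ differs at $x$ and $x'$, then $R_x-R_{x'}$ has one strict sign on some interval $(0,2\delta]$. Also,

$$\Delta_z(\delta)\ge\tfrac\delta2\{\psi(z+\delta/2)-\psi(z-\delta/2)\},$$

which is unbounded in $z$. By convexity, $E_z\ge e^{-\Delta_z(\delta)}$ on $[0,\delta]$ and $E_z\le e^{-2\Delta_z(\delta)}$ on $[2\delta,\infty)$. For large $\Delta_z(\delta)$ this contradicts (4.1). So $w''/w$ is constant. Being even and positive, $w$ is then constant or a multiple of $\cosh\gamma x$.

*Case 2: $\psi(z+1)-\psi(z)\le C$ for all $z$.* Then $\psi(x+t)-\psi(x-t)\le C(2t+1)$, and $e^{-C(t^2+t)}\le E_x(t)\le1$. Equation (4.1) with $x'=z=0$ expresses $w(x)$ as a ratio with bounded numerator and with denominator bounded away from zero. So $w$ is bounded.

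Keep $z=0$ and let $w(x')\to\sup w$. Along a subsequence, the monotone functions $E_{x'}$ converge pointwise to some $E_\infty$. Since $R_{x'}(t)\le2t\sup w/w(x')$, the limit of (4.1) gives, for every $x$,

$$\int\{w(x+s)-w(x)\}\,\nu_x(s)\,ds\le0,\qquad\nu_x(s)=\int_{|s|}^\infty t^{q-1}E_xE_\infty E_0^{(n-4)/2}\,dt. \tag{4.2}$$

The functions $\nu_x$ are even and positive. Uniformly in $x$, they are bounded below on $[-1,1]$ and decay exponentially.

Let $V(x)=(1+x^2)^{1/4}$. For large $|x|$ and $|s|\le|x|/2$,

$$V(x+s)+V(x-s)-2V(x)\le-c\,s^2|x|^{-3/2}$$

with $c>0$. The range $|s|>|x|/2$ contributes exponentially little to the integral against $\nu_x$. Hence $\int\{V(x+s)-V(x)\}\nu_x(s)\,ds<0$ for $|x|\ge x_0$, say.

Together with (4.2), this shows that $w+\varepsilon V$ attains its minimum in $[-x_0,x_0]$ for every $\varepsilon>0$. Letting $\varepsilon\to0$, we find that $w$ attains its infimum. At such a point, (4.2) forces $w$ to be constant. So $f$ is normal. □

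**Remark 4.1.** *Theorem 2.1 cannot be extended to all losses as a statement about minimum risk equivariance. Let $f$ be symmetric and strictly log-concave. The equivariant estimator minimizing $P_\theta(|T-\theta|>a)$ for one fixed $a$ solves $\pi_{\mathbf y}(T+a)=\pi_{\mathbf y}(T-a)$. It is the M-estimator with score $\lambda(x+a)-\lambda(x-a)$, as in Huber [4], and this score is bounded for the logistic density. We do not settle whether Theorem 2.1 holds under quadratic loss for all $f\in\mathcal U$.*
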